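# Optimal cardinality reduction for archetypal analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Archetypal analysis summarizes $N$ points in $\mathbb R^d$ by a polytope with $k$ vertices inside their convex hull. The data enter this problem twice: as the dictionary from which the vertices are built, and as the terms of the objective. We determine how far each role can be compressed with relative error when nothing is assumed about the structure of the data. Up to logarithmic factors, the dictionary can be replaced by an approximate convex hull with $N^{(d-1)/(d+3)}$ vertices. The objective can be replaced by a weighted sum of $N^{(r-1)/(r+3)}$ terms, where $r=\min\{d,k-1\}$. Both exponents are optimal. For $k=d+1$, the same power of $N$ is the communication complexity of approximating the optimal error when the data are split between two machines. In contrast, with a constant number of archetypes in dimension $O(\log N)$, linear communication is necessary.

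## 1 Introduction

Archetypal analysis (AA), due to Cutler and Breiman [10], describes every observation as a mixture of $k$ archetypes, which must themselves be mixtures of observations. For $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$, its optimal error is

$$\operatorname{opt}(X)=\min_{A,B}\frac1{\sqrt N}\|X-XAB\|_F,\tag{1.1}$$

where $A\in\mathbb R^{N\times k}$ and $B\in\mathbb R^{k\times N}$ are column stochastic.

Large $N$ makes (1.1) expensive in two ways. Each column of $A$ ranges over a dictionary of $N$ points, and the objective has $N$ terms. Han, Osting, Wang and Xu [15] showed that the dictionary may be replaced by any subset whose convex hull is within $\varepsilon\operatorname{opt}(X)$ of the full hull. They also suggested combining this with a weighted subset of the terms. Their method shrinks the problem under two hypotheses: the data are nearly low-dimensional, and their hull is well approximated by a few vertices.

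This leaves open how much AA can be reduced on an arbitrary dataset. For $k$-means and PCA, summaries with relative error can have size independent of $N$ [13]. We show that for AA the answer is a fractional power of $N$, and we find that power.

### 1.1 Related work

The survey [2] covers computational methods for AA. Restricting the dictionary to extreme points was proposed in [19, 24], but every data point may be extreme. Building on Graham and Oberman [14], the authors of [15] keep the $q$ vertices that carry most of the curvature, and $q$ remains a parameter of the instance. The approximate hulls of Blum, Har-Peled and Raichel [5] are likewise measured against the smallest possible one. For the objective, Mair and Brefeld [20] construct coresets with additive error. We know of no earlier sublinear bound with relative error for either reduction on general data, and of no lower bound for AA of the kind proved here.

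We use several established ideas. Lemma 2.2 adapts the constructions of Dudley [11] and Bronshtein and Ivanov [6], with the affine normalization of [1]. The cells of Lemma 2.1 play the role of Macbeath regions [4]. Algorithm 1 is Clarkson's extreme point algorithm [7] with a tolerance, and is related to Kamenev's adaptive schemes [17].

Sensitivity sampling comes from [12, 18]. Varadarajan and Xiao [25] bound sensitivities by projecting and peeling, and chaining is applied to coresets in [8]. Curtin et al. [9] cut caps from a circle to prove coreset lower bounds for regularized classification, and Theorem 4.2 uses the same device. Nested simplices underlie hardness results for nonnegative factorization [3, 26], and they also appear in Section 6.

### 1.2 Contributions of this paper

Write $\alpha_d=\frac{d-1}{d+3}$ and $r=\min\{d,k-1\}$. The notation $\widetilde O$ hides logarithmic factors, including logarithms of the ratio between the diameter of the data and $\operatorname{opt}(X)$.

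- **Dictionary.** For fixed $d$ and $k$, every dataset has an $\varepsilon\operatorname{opt}(X)$-approximate convex hull with $\widetilde O((N/\varepsilon^2)^{\alpha_d})$ vertices. This is optimal in both $N$ and $\varepsilon$ (Theorems 3.1 and 3.2). A quantitative form of the second hypothesis of [15] therefore holds automatically.

- **Objective.** For fixed $k$ and arbitrary $d$, a weighted subset of $\widetilde O(N^{\alpha_r}/\varepsilon^2)$ points preserves the cost of every feasible solution within $1\pm\varepsilon$. The exponent of $N$ is optimal (Theorems 4.1 and 4.2). In high dimension it is $1/5$ for three archetypes, $1/3$ for four, and $\frac{k-2}{k+2}$ in general.

- **Arbitrary algorithms.** For $k=d+1$, two machines sharing the data must exchange $\Omega(N^{\alpha_d})$ bits to approximate $\operatorname{opt}(X)$ within any constant factor, and $\widetilde O(N^{\alpha_d})$ bits suffice (Theorem 6.1). For $k\ge26$ and dimension $O(\log N)$ they must exchange $\Omega(N)$ bits (Theorem 6.2). So in this model some restriction on dimension, such as the first hypothesis of [15], is necessary.

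We do not optimize the logarithmic factors, or the dependence of the coreset size on $\varepsilon$.

### 1.3 Outline

Section 2 contains three geometric lemmas. Sections 3 and 4 reduce the dictionary and the objective, and each ends with a matching lower bound. Section 5 combines the two reductions. Section 6 treats arbitrary algorithms.

### 1.4 Notation

We assume $d,k\ge2$ and regard datasets as multisets. A *feasible polytope* is the convex hull of $k$ points of $\operatorname{conv}(X)$, called its archetypes. Put

$$\operatorname{cost}(P)=\sum_{i\in[N]}\operatorname{dist}(x_i,P)^2,\qquad \mathrm{OPT}=N\operatorname{opt}(X)^2=\min_{P\text{ feasible}}\operatorname{cost}(P).$$

Let $R$ be the diameter of $X$ and $V=\frac1N\sum_i\|x_i-\bar x\|^2$ its variance. We write $X_T$ for the points indexed by $T$, $d_H$ for Hausdorff distance, $x[j]$ for a coordinate, and $\operatorname{osc}_Y\ell=\max_Y\ell-\min_Y\ell$.

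In the upper bounds of Sections 4 and 5, $\varepsilon\in(0,1/2]$ and $\tau$ is a given number with $0<\tau\le\operatorname{opt}(X)$. For existence statements one may take $\tau=\operatorname{opt}(X)$. We set $L=\log(2NR/(\varepsilon\tau))$, and $\widetilde O$ hides a power of $L$.

Implicit constants and powers depend only on $d$ in Sections 2 and 3, only on $k$ in Section 4, and on the parameters declared fixed afterwards. Running times count expected arithmetic operations.

## 2 Geometric preliminaries

For a finite set $Y$ and a vector $u$, the *depth* of $y$ in direction $u$ is

$$D_u(y)=\max_{x\in Y}\langle u,x-y\rangle.$$

A set that is close to an inscribed polytope with few vertices splits into few cells, within which depths are comparable in all directions at once.

**Lemma 2.1.** *Let $Y\subset\mathbb R^d$ have diameter at most $R$, let $Q$ be the convex hull of $m$ points of $\operatorname{conv}(Y)$, and let $0<h\le R$. Then $Y$ has a partition into $O((m\log(2R/h))^{d+1})$ cells such that, for $y,y'$ in the same cell and $\|u\|\le1$,*

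$$D_u(y')\le 2D_u(y)+2\operatorname{dist}(y,Q)+\operatorname{dist}(y',Q)+h.\tag{2.1}$$

*Proof.* Let $v_1,\dots,v_m$ generate $Q$. By Carathéodory's theorem, the point of $Q$ nearest to $y$ is a convex combination $\pi(y)=\sum_{l=0}^d b_lv_{j_l}$. Put $\beta=h/(2(d+1)R)$. Label $y$ by the indices $j_l$ and the integers $\lfloor\log_2\max\{b_l,\beta\}\rfloor$, and let points with equal labels form a cell. The number of labels is as claimed.

For two points of a cell, $b_l'\le2b_l+2\beta$. Since $D_u$ is affine and $0\le D_u(v_j)\le R$, we get $D_u(\pi(y'))\le2D_u(\pi(y))+h$. Now use that $D_u$ is 1-Lipschitz. ∎

Within one cell, a small family of functions can stand in for all directions.

**Lemma 2.2.** *Let $Y\subset\mathbb R^d$ be finite, $d\ge1$ and $0<\gamma\le1$. In time $O(|Y|\gamma^{-(d-1)/2})$ one can compute a nonempty family $\mathcal F$ of $O(\gamma^{-(d-1)/2})$ functions on $Y$ with the following property. For every $y\in Y$ and every affine $\ell$ with $0<\operatorname{osc}_Y\ell\le1$, some $f\in\mathcal F$ satisfies*

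$$f(y')-f(y)\ge\ell(y)-\ell(y')-\gamma\qquad\text{for all }y'\in Y\text{ with }\ell(y')\le\ell(y).\tag{2.2}$$

*Proof.* Work in the affine hull of $Y$, which we may assume is not a point. After an affine change of coordinates, computable in linear time [1], $\operatorname{conv}(Y)$ contains the unit ball and lies in the concentric ball of radius $\rho=O(1)$. Let $\mathcal F$ consist of the functions $\|\cdot-q\|^2$, where $q$ runs through a $\sqrt\gamma$-net of the sphere of radius $\rho+1$.

The gradient $g$ of $\ell$ satisfies $0<\|g\|\le1/2$, so $q_0=y+tg$ lies on this sphere for some $t\ge2$. If $q$ is the net point nearest to $q_0$, then

$$\begin{aligned}\|y'-q\|^2-\|y-q\|^2&=\|y-y'\|^2+2\langle q-q_0,y-y'\rangle+2t(\ell(y)-\ell(y'))\\&\ge-\gamma+2t(\ell(y)-\ell(y')).\qquad∎\end{aligned}$$

The last lemma bounds $\operatorname{opt}(X)$ from below.

**Lemma 2.3.** *Suppose that each of $k+1$ distinct data points is at distance at least $g>0$ from the convex hull of the data points different from it. Then every feasible polytope $P$ is at distance at least $g^2/(2R)$ from one of them.*

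*Proof.* Let $v$ be one of these points, and suppose $\zeta=\operatorname{dist}(v,P)<g^2/(2R)$. There is a unit vector $u$ with $\langle u,v-x\rangle\ge g$ for all data points $x\ne v$. Some archetype $z$ has $\langle u,v-z\rangle\le\zeta$, so it puts weight at most $\zeta/g$ on points other than $v$. Hence $\|z-v\|<g/2$. The $k+1$ points are $g$-separated, so this cannot happen for all of them. ∎

**Remark 2.1.** We have $\operatorname{opt}(X)=0$ exactly when $\operatorname{conv}(X)$ has at most $k$ vertices. Otherwise, for $b$-bit integer coordinates in fixed dimension, Cramer's rule gives $g\ge2^{-O(b)}$. One may then take $\tau=2^{-O(b)}/\sqrt N$, so that $L=O(b+\log(N/\varepsilon))$.

## 3 Dictionary cardinality reduction

**Definition 3.1** ([15]). The subset $X_T$ is an *$h$-approximate convex hull* of $X$ if $d_H(\operatorname{conv}(X_T),\operatorname{conv}(X))\le h$.

Suppose $X_T$ is such a subset. Moving each optimal archetype to its nearest point in $\operatorname{conv}(X_T)$ increases each distance by at most $h$. Thus the dictionary $X_T$ supports a solution with error at most $\operatorname{opt}(X)+h$ [15, Theorem 4.1].

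Like [15], we collect maximizers of linear functions, but we choose the directions adaptively.

> **Algorithm 1: Adaptive Convex Hull**
>
> **Input:** $X$, tolerance $h$. **Output:** $T\subset[N]$.
>
> 1. Initialize $T$ with a maximizer of the first coordinate.
> 2. For $i=1,\dots,N$, repeat the following while $\operatorname{dist}(x_i,\operatorname{conv}(X_T))>h$. Let $u$ be the unit vector pointing to $x_i$ from its nearest point in $\operatorname{conv}(X_T)$, and add to $T$ an index $j\in[N]$ maximizing $\langle u,x_j\rangle$.

**Theorem 3.1.** *Let $0<h\le R$ and $J=(k\log(2R/h))^{d+1}$. Algorithm 1 returns an $h$-approximate convex hull in time $O(N|T|)$, and*

$$|T|\lesssim J+J^{1-\alpha_d}\left(\frac{N\operatorname{opt}(X)^2}{h^2}\right)^{\alpha_d}.\tag{3.1}$$

**Remark 3.1.** For $h=\varepsilon\operatorname{opt}(X)$ and fixed $k$, the bound is $\widetilde O((N/\varepsilon^2)^{\alpha_d})$, and the number of directions used equals $|T|$. The guarantee in [15, Theorem 4.3] calls for at least a constant times $q^2(R/h)^{2(d-1)}$ directions. If $h>R$, or if the data lie on a line, Algorithm 1 returns at most two points.

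*Proof of Theorem 3.1.* At termination every data point is within $h$ of $\operatorname{conv}(X_T)$, hence so is $\operatorname{conv}(X)$. In fixed dimension, a nearest point in the hull of $|T|$ points is found in expected time $O(|T|)$ [21]. This gives the running time.

Let $z_1,z_2,\dots$ be the selected points in order, with directions $u_1,u_2,\dots$. By construction,

$$D_{u_t}(z_t)=0,\qquad \langle u_t,z_t-z_s\rangle>h\quad(s<t).\tag{3.2}$$

Apply Lemma 2.1 to $X$ with an optimal polytope $Q$. Fix a cell, and let $E$ be the sum of $\operatorname{dist}(x,Q)^2$ over it. Divide the cell into layers. Layer $0$ has $\operatorname{dist}(x,Q)\le h$, and layer $j\ge1$ has $2^{j-1}h<\operatorname{dist}(x,Q)\le2^jh$.

We claim that layer $j$ contains $O(2^{j(d-1)/2})$ selected points. If $z_t$ lies in this layer, then (2.1) and (3.2) give $0\le D_{u_t}\le2^{j+2}h$ throughout the layer. So $\ell_t=\langle u_t,\cdot\rangle/(2^{j+2}h)$ has oscillation at most $1$ there. The oscillation is positive unless $z_t$ is the first point selected from the layer.

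Apply Lemma 2.2 to the layer with $\gamma=2^{-j-3}$. Assign to each selected point but the first the function $f$ given for $(z_t,\ell_t)$. If $s<t$ received the same $f$, then (2.2) and (3.2) would give

$$f(z_s)-f(z_t)>\gamma,\qquad f(z_t)-f(z_s)\ge-\gamma,$$

which is impossible. This proves the claim.

For $j\ge1$, layer $j$ also has at most $4^{1-j}E/h^2$ points in total. The number of selected points in the cell is therefore at most a constant times

$$1+\sum_{j\ge1}\min\{2^{j(d-1)/2},\,4^{-j}E/h^2\}\lesssim1+(E/h^2)^{\alpha_d},$$

where we split the sum at $2^{j(d+3)/2}=E/h^2$. There are $O(J)$ cells and their values of $E$ add up to $\mathrm{OPT}$. Concavity of $t\mapsto t^{\alpha_d}$ yields (3.1). ∎

**Theorem 3.2.** *For $\varepsilon\in(0,1)$ and $N\ge N_0(d,k)$, there is a dataset with $R/\operatorname{opt}(X)\le N^{O(1)}$ for which every $\varepsilon\operatorname{opt}(X)$-approximate convex hull has $\Omega(\min\{N,(N/\varepsilon^2)^{\alpha_d}\})$ points.*

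*Proof.* Let $n=\lfloor c\min\{N,(N/\varepsilon^2)^{\alpha_d}\}\rfloor$ for a small constant $c$. Take $n$ unit vectors that are $\theta$-separated, where $\theta\asymp n^{-1/(d-1)}$ and $\theta\le1$. Put the other points at the origin, so that $\operatorname{opt}(X)\le\sqrt{n/N}$.

Each unit vector is at distance at least $\theta^2/2$ from the hull of the other data. For small $c$ we have $\theta^2/2>\varepsilon\sqrt{n/N}$, so all $n$ must be kept. Since $n>k$, Lemma 2.3 gives $\operatorname{opt}(X)\ge N^{-O(1)}$. ∎

## 4 Objective cardinality reduction

In this section the dimension $d$ is unrestricted.

**Definition 4.1.** Weights $w_i\ge0$ form an *$\varepsilon$-coreset* if

$$\Big|\sum_iw_i\operatorname{dist}(x_i,P)^2-\operatorname{cost}(P)\Big|\le\varepsilon\operatorname{cost}(P)\quad\text{for every feasible }P.$$

Its size is the number of nonzero weights.

Put $M=\min\{N,V/\tau^2\}$. Since the mean is a feasible polytope, $M\ge1$. For $\tau=\operatorname{opt}(X)$, the ratio $V/\tau^2$ is the reciprocal of the fraction of variance that AA leaves unexplained. Below, $C_1$ and $C_2$ are sufficiently large constants.

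> **Algorithm 2: Sampling by Rank**
>
> **Input:** $X$, $k$, $\varepsilon$, $\tau$. **Output:** weights $w$.
>
> 1. Center the data. Find an $r$-dimensional subspace $U$ such that the decomposition $x_i=y_i+\nu_i$, with $y_i\in U$ and $\nu_i\perp U$, has $E:=\sum_i\|\nu_i\|^2\le2\,\mathrm{OPT}$.
> 2. Run Algorithm 1 on $Y=\{y_i\}$ with $h=\tau,2\tau,4\tau,\dots$, aborting a run when it exceeds $C_1L^{r+1}$ points. Let $Q$ be the hull found by the first completed run.
> 3. Partition $Y$ by Lemma 2.1, using $Q$ and additive term $\tau$. Split each cell further into the shells $\|y\|\le\sqrt V$ and $2^{j-1}\sqrt V<\|y\|\le2^j\sqrt V$ for $j\ge1$.
> 4. Apply Lemma 2.2 to each cell with $\gamma=M^{-2/(r+3)}/48$, and sort the cell in increasing order of each $f\in\mathcal F$. Let $\rho_i\ge1$ be the earliest position of $y_i$ in any of these orders. If the cell has $n$ points, set $s_i=M^{\alpha_r}/n+24/\rho_i$.
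> 5. Set $S=\sum_is_i$ and $p_i=\frac13(s_i/S+\|\nu_i\|^2/E+1/N)$, reading the middle term as $1/N$ if $E=0$.
> 6. Let $m=\lceil C_2SL^3/\varepsilon^2\rceil$. If $m\ge N$, return unit weights. Otherwise draw $m$ independent indices from $p$. Each draw of $i$ contributes $1/(mp_i)$ to $w_i$.

Step 1 is possible because a feasible polytope lies in an $r$-dimensional flat. The best rank-$r$ approximation of the centered data thus has squared Frobenius error at most $\mathrm{OPT}$. Block Krylov iteration comes within a factor $2$ of this squared error in time $\widetilde O(dN)$, with probability at least $0.99$ [22, Theorem 1].

**Theorem 4.1.** *With probability at least $0.9$, Algorithm 2 returns an $\varepsilon$-coreset of size $\widetilde O(M^{\alpha_r}/\varepsilon^2)$. Its running time is $\widetilde O(dN+NM^{\alpha_r})$.*

The main step is to show that the scores $s_i$ bound the share of the cost carried by each projected point. Feasibility enters through step 2 of the algorithm: the cost of any feasible polytope controls how well a small inscribed polytope approximates the entire hull.

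**Lemma 4.1.** *If step 1 succeeds, then $1\le S=\widetilde O(M^{\alpha_r})$, and $\operatorname{dist}(y_i,P)^2\le s_i\operatorname{cost}(P)$ for every $i$ and every feasible $P$.*

*Proof.* There are $\widetilde O(1)$ cells. In each of them $|\mathcal F|\lesssim\gamma^{-(r-1)/2}\lesssim M^{\alpha_r}$, so its scores add up to a number between $M^{\alpha_r}$ and $M^{\alpha_r}+24|\mathcal F|(1+\log N)$. This gives the bounds on $S$.

Projection does not increase the optimal error. By Theorem 3.1 and Remark 3.1, every run in step 2 with $h\ge\sqrt{\mathrm{OPT}}$ completes. Therefore

$$\operatorname{dist}(y,Q)\le2\sqrt{\mathrm{OPT}}\qquad(y\in Y).\tag{4.1}$$

Fix a feasible $P$, and write $c=\operatorname{cost}(P)\ge\mathrm{OPT}\ge N\tau^2$. The function $g=\operatorname{dist}(\cdot,P)$ is convex and 1-Lipschitz on $U$, and

$$\sum_jg(y_j)^2\le2c+2E\le6c.\tag{4.2}$$

Let $y_i$ lie in a cell with $n$ points, and write $g(y_i)^2=sc$. We may assume $s>M^{\alpha_r}/n$. Take a subgradient $u$ of $g$ at $y_i$, so that $\|u\|\le1$ and

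$$\ell(y):=g(y_i)+\langle u,y-y_i\rangle\le g(y).$$

We bound the oscillation of $\ell$ on the cell in two ways. First, $D_u(y_i)\le\max_Y\ell\le\sqrt{6c}$ by (4.2). So (2.1) and (4.1) give, throughout the cell,

$$0\le D_u\le2\sqrt{6c}+6\sqrt c+\tau\le12\sqrt c.$$

Second, if the cell lies in shell $j\ge0$, then $n4^{j-1}\le N$. Its diameter is thus at most $4\sqrt{NV/n}\le4\sqrt{(V/\tau^2)c/n}$. Together these bounds show that the oscillation is at most $\omega:=12\sqrt{Mc/n}$.

By (4.2), at most $24/s$ points $y\in Y$ have $\ell(y)>g(y_i)/2$. If $\ell$ is constant on the cell, this gives $\rho_i\le n\le24/s$. Otherwise, take $f$ from Lemma 2.2 for $(y_i,\ell/\omega)$. Every $y$ in the cell with $\ell(y)\le g(y_i)/2$ satisfies

$$f(y)-f(y_i)\ge\frac{\sqrt{sc}}{2\omega}-\gamma>\frac{M^{(\alpha_r-1)/2}}{24}-\gamma=\gamma>0.$$

All these points come after $y_i$ in the order of $f$, so again $\rho_i\le24/s$. In both cases $s\le s_i$. ∎

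*Proof of Theorem 4.1.* The size follows from Lemma 4.1, and the running time is dominated by steps 1 and 4. It remains to prove that the sample is accurate for all $P$ at once, with no dependence on $d$.

For $z\in\mathbb R^N$ let $\operatorname{err}(z)=|\sum_i(w_i-1)z_i|$. For fixed $z$ and $t\ge1$, Bernstein's inequality gives, with probability at least $1-2e^{-t}$,

$$\operatorname{err}(z)\lesssim\Big(\frac tm\sum_i\frac{z_i^2}{p_i}\Big)^{1/2}+\frac tm\max_i\frac{|z_i|}{p_i}.\tag{4.3}$$

We decompose each cost vector into vectors drawn from small finite families.

*Discretization.* Fix a feasible $P$ with cost $c$. Enlarging the ambient space if needed, choose orthonormal $u_1,\dots,u_k\perp U$ with $P\subset U\oplus\operatorname{span}(u_l)$. Identify this space with $U\times\mathbb R^k$, and put $v_i=(\langle u_l,\nu_i\rangle)_{l\le k}$. Then

$$\operatorname{dist}(x_i,P)^2=\|\nu_i\|^2-\|v_i\|^2+\operatorname{dist}((y_i,v_i),P)^2.$$

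The archetypes have norm at most $R$. Round them to a fixed grid in $U\times\mathbb R^k$, moving each by at most $\varepsilon\tau$. There are $e^{O(L)}$ possibilities for the resulting polytope $P'$.

We approximate each $u_l$ by the perceptron procedure [23]. Given $j\ge0$, start with $u'=0$. While $|\langle u_l-u',\nu_i\rangle|>2^{-j}\|\nu_i\|$ for some $i$, add $\pm2^{-j}\nu_i/\|\nu_i\|$ to $u'$, with the sign of this inner product. Each step decreases $\|u_l-u'\|^2$ by at least $4^{-j}$. So the procedure stops within $4^j$ steps and has at most $(2N+1)^{4^j}$ possible outcomes.

Replacing each $u_l$ by its outcome gives vectors $v_i^{(j)}$ with

$$v_i^{(0)}=0,\qquad\|v_i^{(j)}-v_i\|\le\sqrt k\,2^{-j}\|\nu_i\|.$$

Let $j_*=\lceil\log_2(1/\varepsilon)\rceil$, and define

$$G_i^{(j)}=\|\nu_i\|^2-\|v_i^{(j)}\|^2+\operatorname{dist}((y_i,v_i^{(j)}),P')^2,\qquad a_i=\operatorname{dist}((y_i,0),P')+\|\nu_i\|+\tau.$$

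Distance functions are 1-Lipschitz, so

$$0\le G_i^{(0)}\le a_i^2,\qquad|G_i^{(j)}-G_i^{(j-1)}|\lesssim2^{-j}\|\nu_i\|a_i,\qquad|\operatorname{dist}(x_i,P)^2-G_i^{(j_*)}|\lesssim\varepsilon a_i^2.\tag{4.4}$$

Also $a_i\le\operatorname{dist}(y_i,P)+\|\nu_i\|+2\tau$. Lemma 4.1, (4.2) and the definition of $p_i$ give

$$\sum_ia_i^2\lesssim c,\qquad a_i^2\lesssim Sp_ic,\qquad\|\nu_i\|^2\lesssim p_ic.\tag{4.5}$$

*Union bound.* As $P$ varies, the vectors $G^{(0)}$ and $a^2=(a_i^2)_i$ take $e^{O(L)}$ values, and $G^{(j)}-G^{(j-1)}$ takes $e^{O(4^jL)}$ values. With probability at least $0.99$, (4.3) holds for all of them, with $t=O(L)$ and $t=O(4^jL)$ respectively. On this event, (4.4) and (4.5) yield, for every $P$,

$$\operatorname{err}(G^{(0)})+\operatorname{err}(a^2)\lesssim c\Big(\sqrt{\tfrac{SL}m}+\tfrac{SL}m\Big)\lesssim\varepsilon c,$$

$$\sum_{j=1}^{j_*}\operatorname{err}(G^{(j)}-G^{(j-1)})\lesssim c\sum_{j=1}^{j_*}\Big(\sqrt{\tfrac Lm}+\tfrac{2^j\sqrt S\,L}m\Big)\lesssim\varepsilon c.$$

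The last difference in (4.4) contributes $O(\varepsilon)\sum_i(w_i+1)a_i^2=O(\varepsilon c)$. Hence the total error is $O(\varepsilon c)$. Running the argument with a small constant multiple of $\varepsilon$, which only affects $C_2$, completes the proof. ∎

**Theorem 4.2.** *Let $k\ge3$ and $N\ge M\ge M_0(k)$. There is a dataset of $N$ points in $\mathbb R^d$ with $V\le R^2\lesssim M\operatorname{opt}(X)^2$ for which every $\frac12$-coreset has size $\Omega(M^{\alpha_r})$.*

*Proof.* Work in $\mathbb R^r$. Fix a polytope with more than $k$ vertices that contains the ball of radius $2r$ about the origin. Include $b=\lceil N/M\rceil$ copies of each vertex, and call these points the *frame*.

Let $\theta=(\Lambda/M)^{1/(r+3)}$ for a large constant $\Lambda$. Choose $\theta$-separated unit vectors $v_0,\dots,v_n$ with $n\asymp\theta^{-(r-1)}$. Spread the remaining points, of which there are at least $N/2$, evenly over $v_1,\dots,v_n$. We have $R=O(1)$, and Lemma 2.3 gives $\mathrm{OPT}\gtrsim b$. So $R^2\lesssim M\operatorname{opt}(X)^2$.

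For $0\le j\le n$, circumscribe a regular simplex about the unit ball with one facet tangent at $v_j$. Move that facet inward by $\theta^2/2$ to obtain $P_j$. This simplex lies in the ball of radius $r$, so it is feasible and is at distance $\Theta(1)$ from every frame point. It contains every $v_i$ with $i\ne j$. Consequently

$$\operatorname{cost}(P_0)\lesssim b,\qquad\operatorname{cost}(P_j)\gtrsim\frac Nn\theta^4\gtrsim\Lambda b\quad(j\ge1),$$

with constants independent of $\Lambda$.

The first bound forces a $\frac12$-coreset to put total weight $O(b)$ on the frame. If it contained no copy of $v_j$, its estimate of $\operatorname{cost}(P_j)$ would be $O(b)$, a contradiction for large $\Lambda$. So its size is at least $n$. ∎

**Remark 4.1.** Some dependence on the numerical range of the data is unavoidable. Take $k=4$, the triangle with vertices $(0,0),(1,0),(0,1)$, and the further points $(4^{-j},4^{j-n})$ for even $j$ with $0<j<n$. For any $0<j<n$, cut the triangle by $\langle g_j,x\rangle\ge3$, where $g_j=(4^j,4^{n-j})$. The origin contributes $9/\|g_j\|^2$ to the cost. The $j$-th point, if present, contributes $1/\|g_j\|^2$, and no other point contributes. Hence a $\frac1{20}$-coreset must keep all $N-3$ further points.

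## 5 A reduced AA algorithm

We now combine the two reductions. Let $\Pi$ be an orthogonal projection of rank $p\ge2$, and put $\rho=\max_i\|x_i-\Pi x_i\|$. Let $C_3$ be a sufficiently large constant.

> **Algorithm 3: Reduced Archetypal Analysis**
>
> **Input:** $X$, $k$, $\Pi$, $\varepsilon$, $\tau$. **Output:** a feasible polytope.
>
> 1. Run Algorithm 1 on $\Pi X$ with $h=\varepsilon\tau,2\varepsilon\tau,4\varepsilon\tau,\dots$, aborting a run when it exceeds $C_3L^{p+1}(N/\varepsilon^2)^{\alpha_p}$ points. Let $T$ be the first completed output.
> 2. Compute weights $w$ by applying Algorithm 2 to $X$.
> 3. Minimize $\Phi(P)=\big(\frac1N\sum_iw_i\operatorname{dist}(x_i,P)^2\big)^{1/2}$ over polytopes with $k$ archetypes in $\operatorname{conv}(X_T)$.

**Theorem 5.1.** *Fix $k$ and $p$. With probability at least $0.9$, the problem in step 3 has $\widetilde O((N/\varepsilon^2)^{\alpha_p})$ dictionary points and $\widetilde O(M^{\alpha_r}/\varepsilon^2)$ terms, and every solution $P$ within a factor $\lambda\ge1$ of its minimum satisfies*

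$$\sqrt{\operatorname{cost}(P)/N}\le\lambda(1+2\varepsilon)\big((1+\varepsilon)\operatorname{opt}(X)+2\rho\big).$$

**Remark 5.1.** In fixed dimension, $\Pi=I$ gives a purely relative error. In high dimension, the block Krylov projection gives $\rho\le2\sigma_{p+1}(X)$ with probability at least $0.99$ [22], where $\sigma_{p+1}(X)$ is the $(p+1)$-st singular value. The error then has the same form as in [15, Theorem 5.1], and both cardinalities are bounded without any hypothesis on curvature.

*Proof of Theorem 5.1.* One of the tolerances lies in $(\varepsilon\operatorname{opt}(X)/2,\varepsilon\operatorname{opt}(X)]$. Since $\operatorname{opt}(\Pi X)\le\operatorname{opt}(X)$, that run completes by Theorem 3.1. Hence $X_T$ is an $(\varepsilon\operatorname{opt}(X)+2\rho)$-approximate convex hull of $X$. It therefore supports a polytope with error at most $(1+\varepsilon)\operatorname{opt}(X)+2\rho$. Apply Theorem 4.1 to this polytope and to $P$, and use $\sqrt{(1+\varepsilon)/(1-\varepsilon)}\le1+2\varepsilon$. ∎

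## 6 Lower bounds for arbitrary algorithms

Theorems 3.2 and 4.2 concern summaries that serve all feasible solutions. A single optimal solution is supported on $k(d+1)$ data points, so one might hope that a different method could work with far less information. We test this in a model that allows any summary and unlimited computation.

Two parties, Alice and Bob, each hold part of the $N$ points. Coordinates are fixed-point numbers with $O(\log N)$ bits. The parties may interact freely, and must approximate $\operatorname{opt}(X)$ within a fixed factor $a>1$ with probability $2/3$.

**Theorem 6.1.** *Fix $d\ge2$, $k\ge3$ and $a>1$. Then $N^{\alpha_d}(\log N)^{O(1)}$ bits of communication suffice. If $k\le d+1$, then $\Omega(N^{\alpha_{k-1}})$ bits are necessary. The exponents agree when $k=d+1$.*

**Theorem 6.2.** *Fix $k\ge26$ and $a>1$. For some $d=O(\log N)$, $\Omega(N)$ bits are necessary.*

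**Remark 6.1.** Both lower bounds also apply to the product of the memory and the number of passes of a streaming algorithm, since the parties can simulate it by exchanging its state.

We reduce from set disjointness: deciding whether Alice's set $\mathcal A\subset[n]$ meets Bob's set $\mathcal B\subset[n]$ requires $\Omega(n)$ bits of randomized communication [16]. Moving each data point by at most $\zeta$ changes $\operatorname{opt}(X)$ by at most $2\zeta$. So we may describe the instances with real coordinates and round them to precision $N^{-2}$.

In both reductions $\Lambda$ is a large constant, chosen last in terms of $a$, and $e_i$ denotes a standard basis vector.

*Proof of Theorem 6.1.* **Upper bound.** The parties run Algorithm 1 jointly, keeping $X_T$ as common knowledge. Each addition costs $O(\log N)$ bits: they exchange the uncovered point and their two maximizers.

With $h=0$ and lexicographic tie-breaking, the algorithm lists the vertices of $\operatorname{conv}(X)$. Stopping it at $k+1$ points decides whether $\operatorname{opt}(X)=0$. If not, Remark 2.1 supplies $\tau=N^{-O(1)}$.

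They then run Algorithm 3 with $\Pi=I$ and a small constant $\varepsilon$. In Algorithm 2 they take $U=\mathbb R^d$ and $M=N$, replace $r$ by $d$, and omit the centering and the shells. They split each cell by owner, so that scores are computed locally, and round the scores up to multiples of $1/N$. The proof of Theorem 4.1 applies to this variant, with exponent $\alpha_d$. After exchanging score totals and sampled points with their weights, they know $\min\Phi=(1\pm O(\varepsilon))\operatorname{opt}(X)$.

**Lower bound.** Here $r=k-1\ge2$. We construct an $(r-1)$-parameter family of simplices, each of which cuts one small cap from a curved patch of data. We then show that no feasible polytope is cheap unless some cap is empty. Implicit constants do not depend on $\Lambda$.

*The simplices.* Work in the hyperplane $\sum_{i=0}^rx[i]=1$ of $\mathbb R^{r+1}$, which is isometric to $\mathbb R^r$. Let $o=\frac1{r+1}\sum_ie_i$. For a small constant $\eta$, define

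$$K=\{x:-\eta\le x[i]\le1\text{ for all }i\},\qquad p_j=\tfrac12(e_0+e_j),\qquad q_i=(1-\eta)e_i+\eta o,$$

where $1\le j\le r$ and $0\le i\le r$. Call the $p_j$ and $q_i$ *anchors*.

Let $\mathcal T(\delta)=\{t\in\mathbb R^r:\sum_jt_j=r,\ |t_j-1|\le\delta\}$. For $t\in\mathcal T(\delta)$, let $P_t$ have vertices

$$z_0(t)=(1,1-t_1,\dots,1-t_r),\qquad z_j(t)=z_0(t)+\frac{2t_j}{2t_j-1}\big(p_j-z_0(t)\big).$$

Then $z_i(t)[i]=1$ for all $i$, and $z_i(\mathbf 1)=e_i$. The point $p_j$ lies on the edge from $z_0(t)$ to $z_j(t)$. Let $\varphi_t$ be the barycentric coordinate of $z_0(t)$ in $P_t$, viewed as a linear functional on $\mathbb R^{r+1}$. It satisfies $\varphi_t(p_j)=1/(2t_j)$.

*The patch.* For $s\in\mathcal T(\delta)$ and small $\theta>0$, put

$$\xi_j=(1+\tfrac1r)(1-\theta^2)s_j^2,\qquad G=\sum_j(\xi_j-1),\qquad\beta=\frac1{2G-1},$$

$$x(s)=\beta\,(G-1,\ \xi_1-1,\dots,\xi_r-1).$$

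This point lies in the hyperplane. Comparing coordinates shows that, for every $t$,

$$x(s)=\beta\Big(\sum_j2(\xi_j-t_j)p_j-z_0(t)\Big).\tag{6.1}$$

Since $\sum_js_j^2/t_j=r+\sum_j(s_j-t_j)^2/t_j$, it follows that

$$\varphi_t(x(s))=\beta(1+\tfrac1r)\Big((1-\theta^2)\sum_j\frac{(s_j-t_j)^2}{t_j}-r\theta^2\Big).\tag{6.2}$$

At $s=t=\mathbf 1$ and $\theta=0$ we have $\beta=1$ and $\xi_j-t_j=x(s)[j]=1/r$. So we can fix $\delta\le1/4$ such that, for $s,t\in\mathcal T(\delta)$ and $\theta\le\delta$, we have $\beta\in[\frac12,2]$, and both $\xi_j-t_j$ and $x(s)[j]$ lie in $[0,1]$ for $j\ge1$. Also $G-1\ge-(r+1)\theta^2$, because $\sum_js_j^2\ge r$. Hence $x(s)\in K$ once $\theta$ is small in terms of $\eta$.

By (6.1), the barycentric coordinates of $x(s)$ at $z_1(t),\dots,z_r(t)$ are nonnegative. Thus (6.2) gives

$$\|s-t\|\ge r\theta\ \Rightarrow\ x(s)\in P_t,\qquad\|s-t\|\le\theta\ \Rightarrow\ \varphi_t(x(s))\le-\theta^2/3.\tag{6.3}$$

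Choose $\eta$ small in terms of $\delta$. Then choose $\delta'\le\delta$ so that, for $t\in\mathcal T(\delta')$, the simplex $P_t$ lies in $K$ and contains every $q_i$. This is possible by continuity, since $z_i(t)[i]=1$ and the $q_i$ are interior to $P_{\mathbf 1}$.

*The instance.* Let $\Sigma$ be a maximal $\theta$-separated subset of $\mathcal T(\delta)$, and call the points $x(s)$, $s\in\Sigma$, *sites*. Choose $3r\theta$-separated points $t^1,\dots,t^n\in\mathcal T(\delta')$ with $n\asymp\theta^{-(r-1)}$. Block $l$ consists of the sites with $\|s-t^l\|<r\theta$.

Alice holds block $l$ if $l\notin\mathcal A$, and Bob holds it if $l\notin\mathcal B$. Alice also holds the anchors and the sites outside all blocks. All these points have multiplicity $\lceil\Lambda\theta^{-4}\rceil$. Finally, Alice holds one copy of each vertex of $K$, and each party pads its data with copies of $o$ to a fixed size. We can arrange a total of $N$ points with $\theta\asymp(\Lambda/N)^{1/(r+3)}$, so that

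$$n\asymp(N/\Lambda)^{\alpha_r}.$$

If $l\in\mathcal A\cap\mathcal B$, then block $l$ is absent. By (6.3), $P_{t^l}$ contains all the data except vertices of $K$, so $\mathrm{OPT}=O(1)$.

*Disjoint sets.* Now every site is present. Let $P$ be feasible, and let $\zeta$ be the largest distance from an anchor or a site to $P$. We show that $\zeta\gtrsim\theta^2$, and may assume $\zeta\le\eta$.

Because of $q_i$, some archetype $z_i$ has $z_i[i]\ge1-2\eta$. As $z_i\in K$, this implies $z_i=e_i+O(\eta)$. These are all $r+1$ archetypes. Move $z_0$ directly away from $o$ until $z_0[0]=1$. This moves it by $O(\eta)$ and only enlarges $P$. Afterwards $z_0=z_0(t)$ for some $t\in\mathcal T(\delta)$.

Let $\psi$ be the barycentric coordinate of $z_0$ in $P$. It is a row of the inverse of a matrix close to the identity, so $\|\psi\|\le2$. The other archetypes have all coordinates at most $1$. Hence, for $x\in P$ and $j\ge1$,

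$$x[j]\le\psi(x)(1-t_j)+1-\psi(x)=1-t_j\psi(x).$$

Applying this to the point of $P$ nearest to $p_j$ gives $\psi(p_j)\le\varphi_t(p_j)+O(\zeta)$. Moreover $\psi(z_0)=\varphi_t(z_0)=1$, and the coefficients of the $p_j$ in (6.1) are nonnegative and bounded. For $s\in\Sigma$ with $\|s-t\|\le\theta$, we obtain

$$-2\zeta\le\psi(x(s))\le\varphi_t(x(s))+O(\zeta)\le-\theta^2/3+O(\zeta).$$

So $\zeta\gtrsim\theta^2$, and every feasible polytope has cost $\Omega(\Lambda)$. For large $\Lambda$, an $a$-approximation of $\operatorname{opt}(X)$ decides disjointness on $[n]$. ∎

In the next construction, eight triangles each choose one of $n$ orientations. Their joint choice creates a small displacement, which each party can cancel only with one particular data point.

*Proof of Theorem 6.2.* **The instance.** Take unit vectors $g_j\in\mathbb R^D$, $j\in\mathbb Z_n$, with pairwise inner products at most $1/2$. Random sign vectors achieve this with $D=O(\log n)$. For $\iota\in\mathbb Z_n^8$, put $G(\iota)=(g_{\iota_1},\dots,g_{\iota_8})$. Let $\mathcal A,\mathcal B\subset\mathbb Z_n^8$, let $\lambda=n^{-7/2}$, and let $\Lambda$ be an integer.

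A point has three parts: a *type* in $\mathbb R^{k-16}$, a *position* in $(\mathbb R^2)^8$, and a *label* in $(\mathbb R^D)^8$. Unspecified blocks are zero. The data are as follows.

- *Outer points.* For $l\le8$ and $j\in\mathbb Z_{3n}$, take one point of type $e_l$. Its $l$-th position block is the unit vector at angle $2\pi j/(3n)$, and its $l$-th label block is $\lambda g_{j\bmod n}$.
- *Anchors.* For $l\le8$, take $n^2$ points of type $e_l$ whose $l$-th position blocks are equally spaced on the circle of radius $1/2$. For $l\ge9$, take $(e_l,0,0)$. Each anchor has multiplicity $n^6$.
- *Links.* For $l=9,10$, take $\Lambda n^8$ copies of $(\frac19(e_1+\dots+e_8+e_l),0,0)$.
- *Inputs.* Alice holds $(e_9,0,-\lambda G(\iota))$ for $\iota\in\mathcal A$, and Bob holds $(e_{10},0,-\lambda G(\iota))$ for $\iota\in\mathcal B$. Each pads to $n^8$ points with the anchor of that type.

Alice also holds the first three groups. We take $n\to\infty$ with $N\asymp\Lambda n^8$, adding copies of a link to reach exactly $N$ points.

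**Intersecting sets.** Let $\iota\in\mathcal A\cap\mathcal B$. For each $l\le8$, choose the three outer points with $j\equiv\iota_l\pmod n$. Add the two input points for $\iota$ and the anchors with $l\ge11$. These are $k$ archetypes.

Both links lie in their hull: use weight $1/27$ on each chosen outer point and $1/9$ on the appropriate input point. Each triangle has inradius $1/2$, so all anchors and inputs are within $O(\lambda)$ of the hull. Thus $\mathrm{OPT}=O(n+n^8\lambda^2)=O(n)$, with a constant independent of $\Lambda$.

**Disjoint sets.** We show that every feasible $P$ has cost at least $\Lambda n/3600$ for large $n$. We may assume $\operatorname{cost}(P)\le\Lambda n$. Then anchors are within $\zeta=\sqrt\Lambda\,n^{-5/2}$ of $P$, and links are within $\lambda$.

Say that an archetype has *class $l$* if its $l$-th type coordinate exceeds $1/2$. The classes are disjoint. The point of $P$ nearest to an anchor of type $e_l$ puts weight at most $2\zeta$ outside class $l$. So that anchor is within $O(\zeta)$ of the hull of class $l$.

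Fix $l\le8$, and consider the $l$-th position blocks $w$ of the archetypes of class $l$. The arcs

$$\{u\in\mathbb S^1:\langle u,w\rangle\ge\tfrac12-O(\zeta)\}$$

cover the circle. Each has length at most $2\pi/3+O(\zeta)$, because $\|w\|\le1$. So class $l$ has at least three members. Counting archetypes shows that it has exactly three, and that each class $l\ge9$ has exactly one. The three arcs must then each have length $2\pi/3\pm O(\zeta)$. Hence $\|w\|\ge1-O(\zeta)$, and the three directions are $2\pi/3\pm O(\zeta)$ apart.

Write one of these archetypes as $\sum_ia_ix_i$, and let $w_i$ be the $l$-th position block of $x_i$. Then

$$\sum_ia_i(1-\|w_i\|^2)+\sum_ia_i\|w_i-w\|^2=1-\|w\|^2=O(\zeta).$$

Only outer points of type $e_l$ have $\|w_i\|>1/2$, and their positions are $\Omega(1/n)$ apart. Since $\zeta n^2\to0$, the archetype puts weight $1-o(1)$ on a single outer point, whose position is within $O(\sqrt\zeta)=o(1/n)$ of $w$. The three outer points so obtained have angles in $\frac{2\pi}{3n}\mathbb Z$ that are $2\pi/3+o(1/n)$ apart. They therefore form an exact equilateral triangle and share an index $\iota_l\in\mathbb Z_n$. This defines $\iota\in\mathbb Z_n^8$.

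By symmetry assume $\iota\notin\mathcal A$. The archetype of class $9$ puts weight $1-o(1)$ on points of type $e_9$. All labels have norm $O(\lambda)$, so its label is $-\lambda y+o(\lambda)$ for some $y\in\operatorname{conv}(\{0\}\cup G(\mathcal A))$.

In the type and position parts, the archetypes are within $o(1)$ of the vertices of a nondegenerate simplex whose isometry class does not depend on $n$. Consider the point of $P$ nearest to the link with $l=9$. Its coefficients must be $1/27+o(1)$ on the 24 triangle vertices, $1/9+o(1)$ on class $9$, and $o(1)$ elsewhere. Its label is therefore

$$\tfrac\lambda9\,(G(\iota)-y)+o(\lambda).$$

Since $\iota\notin\mathcal A$, we have $\langle G(\iota),G(\iota)-y\rangle\ge1/2$, while $\|G(\iota)\|=\sqrt8$. The link has label zero, so for large $n$ it is at distance at least $\lambda/60$ from $P$. Its copies cost at least $\Lambda n/3600$.

For large $\Lambda$, an $a$-approximation thus decides disjointness on a universe of size $n^8=\Omega(N)$. ∎
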